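\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Commutative Matching Is Fixed-Parameter Tractable and Commutative Unification Is $W[\mathrm{SAT}]$-Hard in the Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider matching and unification of terms with commutative functions, parameterized by the number $k$ of variables. It is shown that commutative matching can be solved in $O((k!\,m+n)\log(m+n))$ time for terms of sizes $m$ and $n$, even if commutative functions of unbounded arity are allowed. Fixed-parameter tractability was previously known only under a conjecture. The maximum number of solutions is shown to be exactly $k!$, already for one binary commutative function, which disproves an earlier claimed bound of $2^{k-1}$. In contrast, commutative unification is $W[\mathrm{SAT}]$-hard, and it is $W[P]$-complete if terms are given as directed acyclic graphs. The known $W[1]$-hardness of the associative-commutative problems is also strengthened, to $W[\mathrm{SAT}]$-hardness for unification and $W[2]$-hardness for matching.
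\end{abstract}

\section{Introduction}

\emph{Unification} is a basic operation of theorem provers, rewriting engines and systems for searching mathematical formulas \cite{baader01}. It asks whether two terms can be made equal by substituting terms for their variables. The special case in which the second term has no variables is \emph{matching}, and its solutions are called \emph{matchers}. In applications, equality is often taken modulo algebraic laws. For example, $f(x,f(y,a))$ does not match $f(f(a,b),c)$ syntactically, but it does so with $x=c$ and $y=b$ if $f$ is commutative.

Syntactic unification takes linear time \cite{paterson78}, whereas matching is NP-complete for associative, commutative, and associative-commutative functions \cite{benanav87}. Commutative matching remains NP-complete if each variable occurs at most twice \cite{verma92}, and counting its solutions is \#P-complete \cite{hermann95}.

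Akutsu, Tamura and Takasu \cite{akutsu13} took the number $k$ of variables as a parameter. They proved that associative and associative-commutative matching are $W[1]$-hard, and they solved commutative unification in $(m+n)^{k+O(1)}$ time, where $m$ and $n$ are the sizes of the terms. They also stated an $O(2^k poly(m,n))$ bound for commutative matching. That bound rests on a recurrence according to which there are at most $2^{k-1}$ matchers, and the recurrence does not account for two arguments that contain the same variables. The journal version, with Jansson \cite{akutsu17}, asserts fixed-parameter tractability of commutative matching only under a conjecture. As far as we know, it has remained open whether either commutative matching or commutative unification is fixed-parameter tractable.

In this paper we give an algorithm for the first problem and a hardness proof for the second. Our results are as follows.
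\begin{itemize}
\item[(i)] Commutative matching can be solved in $O((k!\,m+n)\log(m+n))$ time and polynomial space (Thm.~\ref{thm:match}). This holds for commutative functions of any arity, and also for terms given as directed acyclic graphs (DAGs).
\item[(ii)] The maximum number of matchers is exactly $k!$, even with one binary commutative function and one constant (Thm.~\ref{thm:many}). Moreover, the number of matchers has no bound of the form $2^{O(k)}poly(m,n)$. Hence the time bound stated in \cite{akutsu13} cannot be achieved by the algorithm given there, which tabulates all matchers.
\item[(iii)] Commutative unification is $W[\mathrm{SAT}]$-hard, and thus $W[t]$-hard for every $t$, even if the second term is $f(z,z)$. For DAGs it is $W[P]$-complete (Thm.~\ref{thm:unif}).
\item[(iv)] Associative-commutative unification is $W[\mathrm{SAT}]$-hard, and associative-commutative matching is $W[2]$-hard (Thms.~\ref{thm:acunif} and~\ref{thm:acmatch}).
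\end{itemize}
In addition, we give reductions that turn substantially faster decision algorithms for commutative matching into faster algorithms for satisfiability (Thm.~\ref{thm:sat}). They match the exponent $k\log k$ of (i) for unbounded arity, and match it up to a constant factor for binary DAGs. For binary trees they reach only $k\log\log k$. Functions that are associative but not commutative are not treated here.

\section{Unification}

Terms are built from variables and function symbols. Each symbol has a fixed arity, and symbols of arity 0 are \emph{constants}. Until Section~\ref{sec:ac}, each symbol is either \emph{free} or \emph{commutative}. The arguments of a commutative symbol may be permuted arbitrarily; the case of arity 2 is the one studied in \cite{akutsu13}. We write $s=t$ for equality modulo these permutations. Thus a term with a commutative root symbol $g$ is determined by $g$ and the multiset $W$ of its arguments, and we write it as $g(W)$. The union of multisets is denoted by $\uplus$.

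A substitution $\theta$ is a \emph{unifier} of the equation $s\doteq t$ if $s\theta=t\theta$. A term without variables is \emph{ground}. If $t_2$ is ground, a \emph{matcher} of $t_1$ and $t_2$ is a mapping $\theta$ from the variables of $t_1$ to ground terms such that $t_1\theta=t_2$. Matchers whose values are equal are identified.

The input terms $t_1,t_2$ are given as trees unless we say that they are given as DAGs, in which subterms may be shared. Their sizes $m,n$ count nodes and edges. The parameter is always the number $k$ of distinct variables. Running times refer to a RAM with words of logarithmic length, and logarithms are to base 2. We refer to \cite{downey99,flum06} for the classes
\[
\mathrm{FPT}\subseteq W[1]\subseteq W[2]\subseteq\cdots\subseteq W[\mathrm{SAT}]\subseteq W[P].
\]

Our constructions use a binary commutative symbol $f$ and a constant $a$. We fix pairwise distinct ground terms $c_1=a$ and $c_{j+1}=f(a,c_j)$. Comparing multisets of arguments gives the cancellation law
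\begin{equation}
f(s,u)=f(t,u)\quad\Longrightarrow\quad s=t. \label{eq:cancel}
\end{equation}
Ordered pairs can be expressed by
\[
\langle s,t\rangle=f\bigl(f(a,s),\,f(f(a,a),f(a,t))\bigr).
\]
Indeed, the first argument of this term has $a$ as an argument and the second does not, so the two cannot be exchanged. By (\ref{eq:cancel}), $\langle s,t\rangle=\langle s',t'\rangle$ holds iff $s=s'$ and $t=t'$.

A disjunction of word equations is known to be expressible by one equation with additional variables (see \cite{karhumaki00}). With a commutative function, no additional variables are needed.

\begin{lemma}
Let $\Phi$ be a circuit of binary $\wedge$- and $\vee$-gates whose inputs are equations. There is an equation $u\doteq v$, in the same variables, whose unifiers are exactly the substitutions satisfying $\Phi$. It can be computed as a DAG in linear time. If $\Phi$ has depth $\delta$ and the terms in its inputs are trees of size at most $\ell$, then $u$ and $v$ have size $2^{O(\delta)}\ell$ as trees.
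\label{lem:bool}
\end{lemma}
\begin{proof}
For all terms $s,t,s',t'$ we have
\begin{align}
s=t\ \wedge\ s'=t' &\iff \langle s,s'\rangle=\langle t,t'\rangle, \label{eq:and}\\
s=t\ \vee\ s'=t' &\iff f(f(s,s'),f(t,t'))=f(f(t,s'),f(s,t')). \label{eq:or}
\end{align}
The first equivalence was shown above. In the second, each of $s=t$ and $s'=t'$ gives the right-hand equality by commutativity. Conversely, that equality implies that $f(s,s')$ equals $f(t,s')$ or $f(s,t')$, and (\ref{eq:cancel}) applies.

We apply (\ref{eq:and}) and (\ref{eq:or}) gate by gate. Each gate adds a constant number of DAG nodes and increases the maximum tree size by at most a constant factor.
\qed
\end{proof}

\section{Commutative Matching}

We begin with the algorithm. The idea is to compute a single candidate value for each variable, in such a way that every matcher uses at least one of the $k$ candidates.

We may assume that all symbols are commutative. To arrange this, replace $g(s_1,\ldots,s_d)$ by $g(\pi_1(s_1),\ldots,\pi_d(s_d))$ for every free $g$, where the $\pi_i$ are new unary symbols, and declare $g$ commutative. This encoding has linear size and commutes with substitution, and two terms are equal iff their encodings are. No variable is an argument of a formerly free symbol. A matcher of the encoded instance therefore maps each variable to a subterm whose root is not a $\pi_i$, that is, to the encoding of a subterm of $t_2$. Hence the matchers of the two instances correspond bijectively.

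Fix a total order on the symbols. We define a total order on ground terms, up to equality, by induction on height. Two terms are compared first by height, then by root symbol, and then lexicographically by their lists of arguments, each sorted in non-increasing order. Orders of this kind are familiar from tree isomorphism testing \cite{aho74}, and the last comparison is the multiset order of \cite{dershowitz79}.

\begin{lemma}
Let $g(R\uplus U)$ and $g(R\uplus W)$ be ground terms with $U,W$ nonempty. If $\max U>\max W$, then $g(R\uplus U)>g(R\uplus W)$.
\label{lem:order}
\end{lemma}
\begin{proof}
Let $e=\max U$. No element of $W$ has greater height than $e$, so the height of the first term is at least that of the second. Suppose that the heights are equal. Every term greater than $e$ has the same multiplicity in $R\uplus U$ and $R\uplus W$, and $e$ has greater multiplicity in $R\uplus U$. At the first position where the sorted lists differ, the first list therefore contains $e$ and the second contains a smaller term.
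\qed
\end{proof}

We regard $t_1$ as a DAG with root $\rho$ and one node for each variable. A node is identified with the term it represents, and children are counted with multiplicity. Let $Sub$ be the set of subterms of $t_2$, and let $\sigma$ be a partial mapping from the variables to $Sub$. A node is \emph{closed} if $\sigma$ is defined on all its variables, and \emph{open} otherwise.

The following procedure computes a bound $\beta(u)\in Sub\cup\{\infty\}$ for every open node $u$, where $\infty$ is greater than every term. At each node it first removes the arguments that are already known, as practical matching algorithms do (e.g., \cite{krebber17}). It then passes the \emph{largest} remaining argument to \emph{all} open children.

\begin{tabbing}
\quad \= \quad \= \quad \= \quad \= \quad \= \kill
\> Procedure $Branch(\sigma)$\\
\> \> {\bf for all} closed nodes $u$, children before parents, {\bf do}\\
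\> \> \> compute $u\sigma$; {\bf if} $u\sigma\notin Sub$ {\bf then return};\\
\> \> {\bf if} $\rho$ is closed {\bf then}\\
\> \> \> {\bf if} $\rho\sigma=t_2$ {\bf then} output $\sigma$;\\
\> \> \> {\bf return};\\
\> \> $\beta(\rho)\leftarrow t_2$; $\beta(u)\leftarrow\infty$ for all other open nodes $u$;\\
\> \> {\bf for all} open non-variable nodes $u$, parents before children, {\bf do}\\
\> \> \> let $g$ be the symbol of $u$;\\
\> \> \> let $R$ be the multiset of the terms $v\sigma$ for closed children $v$ of $u$;\\
\> \> \> {\bf if} $\beta(u)$ is a term of the form $g(R\uplus W)$ {\bf then}\qquad (\#)\\
\> \> \> \> {\bf for all} open children $v$ of $u$ {\bf do} $\beta(v)\leftarrow\min(\beta(v),\max W)$;\\
\> \> {\bf for all} open variables $x$ with $\beta(x)\neq\infty$ {\bf do} $Branch(\sigma\cup\{x/\beta(x)\})$.
\end{tabbing}

\noindent
In step (\#), $W$ is uniquely determined. It is nonempty because $u$ has an open child and $g$ has a fixed arity.

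\begin{lemma}
Suppose that $\rho$ is open and that $\theta$ is a matcher extending $\sigma$. Then $Branch(\sigma)$ reaches its last line, and there $x\theta=\beta(x)$ holds for some open variable $x$.
\label{lem:tight}
\end{lemma}
\begin{proof}
For a closed node $u$, the term $u\sigma=u\theta$ is a subterm of $t_1\theta=t_2$. Thus the procedure does not return early.

First we show that $u\theta\le\beta(u)$ holds at all times for all open nodes $u$. It holds initially. Suppose that $u$ passes test (\#). We have $u\theta=g(R\uplus U)$, where $U$ is the multiset of the terms $v\theta$ for open children $v$ of $u$. Since $u\theta\le\beta(u)=g(R\uplus W)$, Lemma~\ref{lem:order} gives $\max U\le\max W$. Hence the updates made at $u$ preserve the inequalities.

Call an open node $u$ \emph{tight} if $u\theta$ equals the final value of $\beta(u)$. The root is tight. Let $u$ be a tight node that is not a variable. Its bound is already final when $u$ is processed, so $u$ passes (\#) with $W=U$. For an open child $v$ with $v\theta=\max U$ we obtain
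\[
v\theta\le\beta(v)\le\max W=v\theta .
\]
Thus $v$ is tight. Descending from the root in this way, we reach a tight variable.
\qed
\end{proof}

\begin{theorem}
Let $t_1$ be a term with $k$ variables and let $t_2$ be a ground term, both given as trees or DAGs over free and commutative symbols of arbitrary arities. Then there are at most $k!$ matchers. They can all be listed, possibly with repetitions, in $O((k!\,m+n)\log(m+n))$ time and $O(m+n+k^2)$ space. In particular, commutative matching is fixed-parameter tractable.
\label{thm:match}
\end{theorem}
\begin{proof}
We call $Branch(\emptyset)$. Every output is a matcher. By Lemma~\ref{lem:tight} and induction on the number of open variables, $Branch(\sigma)$ outputs every matcher that extends $\sigma$.

A call at recursion depth $j$ makes at most $k-j$ further calls, and outputs occur only at depth $k$. Hence there are at most $k!$ outputs and at most $\sum_{j=0}^k k!/(k-j)!<3\,k!$ calls.

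Before the first call, we number the elements of $Sub$ in increasing order. For this we process the nodes of $t_2$ by increasing height. The key of a node consists of its height, its symbol, and the numbers of its children in non-increasing order. The keys of each height are merge-sorted, and equal keys receive the same number. Charging each comparison to the key that the merge outputs shows that this takes $O(n\log n)$ time in total. We keep the sorted table of keys.

Within a call, terms are represented by their numbers. A closed node with $d$ children is evaluated by sorting $d$ numbers and making one binary search in the table. Test (\#) compares two symbols and, if they agree, subtracts one sorted list of length at most $d$ from another. Both operations take $O((d+1)\log(m+n))$ time, so a call takes $O(m\log(m+n))$ time apart from its recursive calls. During the recursion, each level needs to retain only its at most $k$ pairs $(x,\beta(x))$.
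\qed
\end{proof}

Next we show that the bound $k!$ is attained. This is obvious if a commutative symbol of arity $k$ is available. For a binary symbol one might expect $2^{k-1}$, which is the largest number of automorphisms of a binary tree with $k$ leaves. Repeated variables together with constants, however, give more solutions.

\begin{example}
Write $uv$ for $f(u,v)$, and let $a,b,c$ be distinct constants. Put $P=(ac)(bc)$, $Q=(ab)(cc)$, and
\[
u_1=(x_2x_3)(x_1c),\qquad u_2=(x_1x_3)(x_2c),\qquad u_3=(x_1x_2)(x_3c).
\]
Assign $a,b,c$ to $x_1,x_2,x_3$ in any order. Then $u_i$ becomes $Q$ if $x_i$ receives $c$, and it becomes $P$ otherwise. Therefore $t_1=(u_1u_2)(u_3P)$ and $t_2=(PP)(PQ)$ have $6>2^{3-1}$ matchers.
\end{example}

In this example, the value of $u_i$ depends only on the value of $x_i$, and it no longer distinguishes $a$ from $b$. The general construction merges values repeatedly in this manner. For the induction, it has to handle several tuples of values at once.

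\begin{lemma}
Let $d,L\ge1$, and let $A_j=(a_{j,1},\ldots,a_{j,d})$, $1\le j\le L$, be tuples of $dL$ distinct variables, called parameters. There is a term $F_{d,L}(x_1,\ldots,x_d;A_1,\ldots,A_L)$, built from $f$, the $x_i$ and the parameters, with the following properties.
\begin{itemize}
\item[(a)] Every $x_i$ occurs in it, and all its leaves have the same depth.
\item[(b)] For every $j$ and every reordering $B$ of $A_j$,
\[
F_{d,L}(B;A_1,\ldots,A_L)=F_{d,L}(A_j;A_1,\ldots,A_L).
\]
\end{itemize}
Moreover, a DAG for $F_{d,1}$ can be constructed in $2^{O(d^3)}$ time.
\label{lem:sym}
\end{lemma}
\begin{proof}
Note that (b) remains true when arbitrary terms are substituted for the parameters. We use induction on $d$, simultaneously for all $L$, starting with $F_{1,L}=x_1$.

Let $d\ge2$. We maintain terms $y_1,\ldots,y_d$ in the $x_i$ and the parameters, and terms $e_{j,i}$ ($1\le j\le L$, $1\le i\le d$) in the parameters only. The invariant is that, for all $j$ and $i$ and all permutations $\tau$ of $\{1,\ldots,d\}$,
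\begin{equation}
y_i\{x_1/a_{j,\tau(1)},\ldots,x_d/a_{j,\tau(d)}\}=e_{j,\tau(i)}. \label{eq:inv}
\end{equation}
Initially $y_i=x_i$ and $e_{j,i}=a_{j,i}$.

We perform one round for each pair $(p,s)$ with $1\le p\le L$ and $2\le s\le d$. In this round, let $E_{j,i}$ be the tuple $(e_{j,l})_{l\ne i}$ and let $R$ be the tuple $(e_{p,l})_{l\ne1,s}$. Let $G$ be the term with $d-1$ arguments obtained from $F_{d-1,dL}$ by substituting the $dL$ tuples $E_{j,i}$ for its parameter tuples. By induction, $G$ takes the value $G(E_{j,i})$ on every reordering of $E_{j,i}$. The new terms are
\[
y_i'=f\bigl(G((y_l)_{l\ne i}),\,G(y_i,R)\bigr),\qquad
e_{j,i}'=f\bigl(G(E_{j,i}),\,G(e_{j,i},R)\bigr).
\]
The round has three properties.
\begin{enumerate}
\item It preserves (\ref{eq:inv}). Indeed, the substitution in (\ref{eq:inv}) turns $(y_l)_{l\ne i}$ into a reordering of $E_{j,\tau(i)}$, turns $y_i$ into $e_{j,\tau(i)}$, and does not affect the parameters.
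\item If $e_{j,i}=e_{j,l}$, then $e'_{j,i}=e'_{j,l}$. Indeed, $E_{j,i}$ is then a reordering of $E_{j,l}$.
\item It makes $e'_{p,1}$ and $e'_{p,s}$ equal. Indeed, $(e_{p,1},R)$ is a reordering of $E_{p,s}$ and $(e_{p,s},R)$ is a reordering of $E_{p,1}$, so both terms equal $f(G(E_{p,1}),G(E_{p,s}))$.
\end{enumerate}
After all rounds, $e_{j,1}=\cdots=e_{j,d}$ holds for every $j$. By (\ref{eq:inv}), the final $y_1$ satisfies (b), and we take it as $F_{d,L}$.

By (a) for $F_{d-1,dL}$, each round preserves the property that all leaves of all the terms $y_i$ and $e_{j,i}$ have one common depth. Furthermore, each $y_i'$ contains all of $y_1,\ldots,y_d$. There is at least one round, so (a) follows.

Let $\nu(d,L)$ be the number of $f$-nodes created when the construction is carried out with sharing. Each of the $(d-1)L$ rounds uses $2d(L+1)$ copies of the DAG of $F_{d-1,dL}$ and $d(L+1)$ further nodes. Hence
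\[
\nu(d,L)+1\le 4d^2L^2\bigl(\nu(d-1,dL)+1\bigr),\qquad \nu(1,L)=0.
\]
Starting from $(d,1)$, the second argument never exceeds $d^d$. Thus $\nu(d,1)\le(4d^{2d+2})^d=2^{O(d^3)}$, and the construction time is polynomial in this bound.
\qed
\end{proof}

\begin{theorem}
For every $k\ge1$, there is a matching instance over one binary commutative symbol and one constant that has $k$ variables and exactly $k!$ matchers. For every fixed $\alpha>1$, there is an infinite family of instances over these symbols, with $k$ unbounded, that have size $O(k)$ as trees and at least $\alpha^k$ matchers.
\label{thm:many}
\end{theorem}
\begin{proof}
Let $A=(c_1,\ldots,c_k)$, $t_1=F_{k,1}(x_1,\ldots,x_k;A)$ and $t_2=F_{k,1}(A;A)$. By Lemma~\ref{lem:sym}, each of the $k!$ orderings of $A$ gives a matcher. By Thm.~\ref{thm:match}, there are no others.

For the second statement, fix $d$ with $d!\ge\alpha^d$. For any multiple $k$ of $d$, take $k/d$ copies of the instance with $d$ variables, on disjoint sets of variables, and combine them by (\ref{eq:and}). The result has size $O(k)$ and $(d!)^{k/d}\ge\alpha^k$ matchers.
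\qed
\end{proof}

Theorem~\ref{thm:many} limits algorithms that list all matchers. For algorithms that only decide whether a matcher exists, we have the following reductions, which are proved in Appendix A1.

\begin{theorem}
Fix $q\ge3$. From a $q$-CNF formula with $N$ variables one can compute, in $2^{o(N)}$ total time, a list of commutative matching instances with $k$ variables each, such that the formula is satisfiable iff some instance has a matcher. This can be done in each of the following forms:
\begin{itemize}
\item[(a)] $k=(1+o(1))N/\log N$, with trees over $f$, $a$ and one commutative symbol of arity $k$;
\item[(b)] $k=O(N/\log N)$, with DAGs over $f$ and $a$;
\item[(c)] $k=O(N/\log\log N)$, with trees over $f$ and $a$.
\end{itemize}
\label{thm:sat}
\end{theorem}

Consequently, a $k^{(1-\varepsilon)k}poly(m,n)$ time algorithm for unbounded arity, with $0<\varepsilon<1$, would solve $q$-SAT in $2^{(1-\varepsilon+o(1))N}$ time for every $q$. A $2^{o(k\log k)}poly(m,n)$ time algorithm for binary DAGs, or a $2^{o(k\log\log k)}poly(m,n)$ time algorithm for binary trees, would solve 3-SAT in $2^{o(N)}$ time. These consequences are excluded by the Strong Exponential Time Hypothesis and the Exponential Time Hypothesis \cite{impagliazzo01}, respectively.\footnote{A recent preprint \cite{ringcsp26} announces a refutation of the counting version of the Exponential Time Hypothesis, which would refute both hypotheses. We have not verified it. None of our theorems assumes either hypothesis.}

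\section{Commutative Unification}

We now allow variables in both terms. One repeated variable in $t_2$ already changes the situation, because it makes Lemma~\ref{lem:bool} directly applicable.

\begin{theorem}
With respect to the number of variables, commutative unification is $W[\mathrm{SAT}]$-hard for trees and $W[P]$-complete for DAGs. Both hardness results hold over one binary commutative symbol $f$ and one constant, and with $t_2=f(z,z)$ for a variable $z$ that does not occur in $t_1$.
\label{thm:unif}
\end{theorem}
\begin{proof}
We reduce from weighted satisfiability. Its input is a Boolean formula or circuit $\varphi$ in variables $Z_1,\ldots,Z_N$ and a parameter $k$, and it asks for a satisfying assignment with exactly $k$ true variables. This problem is $W[\mathrm{SAT}]$-complete for formulas and $W[P]$-complete for circuits \cite{downey99,flum06}. We may assume that $N\ge2$, that $1\le k\le N$, and that all gates have fan-in at most 2.

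If $\varphi$ is a formula, we first replace it, in polynomial time, by an equivalent formula of depth $O(\log|\varphi|)$ \cite{spira71}. In both cases we then move all negations to the inputs, which at most doubles the size and does not increase the depth of $\wedge$- and $\vee$-gates.

We introduce term variables $x_1,\ldots,x_k$ and replace each literal as follows:
\[
Z_j\ \mapsto\ \bigvee_{i=1}^k (x_i\doteq c_j),\qquad\qquad
\neg Z_j\ \mapsto\ \bigwedge_{i=1}^k\ \bigvee_{l\ne j}(x_i\doteq c_l).
\]
Here and below, $j$ and $l$ range over $\{1,\ldots,N\}$. Let $\Phi$ be the conjunction of the result with
\[
\bigwedge_{i}\bigvee_{j}(x_i\doteq c_j)\qquad\text{and}\qquad
\bigwedge_{i<i'}\ \bigvee_{j\ne l}\bigl((x_i\doteq c_j)\wedge(x_{i'}\doteq c_l)\bigr),
\]
where the second formula is omitted if $k=1$. These two conditions say that the $x_i$ take $k$ distinct values among $c_1,\ldots,c_N$. Under them, the replacement of $Z_j$ holds iff $c_j$ is one of these values, and the replacement of $\neg Z_j$ holds iff it is not. Hence some substitution satisfies $\Phi$ iff $\varphi$ has a satisfying assignment of weight $k$.

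We write the large conjunctions and disjunctions as balanced binary trees and apply Lemma~\ref{lem:bool}. This gives, in polynomial time, a DAG for an equation $u\doteq v$ equivalent to $\Phi$. If $\varphi$ is a formula, then $\Phi$ has depth $O(\log(|\varphi|+N))$ and its input equations have size $O(N)$, so $u$ and $v$ have polynomial size as trees too. Finally, $t_1=f(u,v)$ and $t_2=f(z,z)$ are unifiable iff $u\doteq v$ has a unifier. The instance has $k+1$ variables, which proves both hardness statements.

Membership in $W[P]$ is shown in Appendix A2.
\qed
\end{proof}

Thus the $(m+n)^{k+O(1)}$ time algorithm of \cite{akutsu13} cannot be replaced by a fixed-parameter algorithm unless $\mathrm{FPT}=W[\mathrm{SAT}]$. For trees, we leave open where between $W[\mathrm{SAT}]$ and $W[P]$ the problem lies.

\section{Associative-Commutative Unification}
\label{sec:ac}

In this section, $f$, $g$ and $h$ are binary symbols that are both associative and commutative, and equality is taken modulo both laws. The \emph{$g$-factors} of a term are defined as follows: a term whose root is not $g$ is its own only $g$-factor, and the $g$-factors of $g(s,t)$ are those of $s$ together with those of $t$. Two terms are equal iff they have the same multiset of $g$-factors. In particular, $g$ satisfies the cancellation law (\ref{eq:cancel}). The same holds for $f$ and $h$.

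\begin{theorem}
With respect to the number of variables, associative-commutative unification is $W[\mathrm{SAT}]$-hard for trees and $W[P]$-hard for DAGs, even over three associative-commutative symbols and one constant.
\label{thm:acunif}
\end{theorem}
\begin{proof}
We replace (\ref{eq:and}) and (\ref{eq:or}) by
\begin{align}
s=t\ \wedge\ s'=t' &\iff f(g(s,a),h(s',a))=f(g(t,a),h(t',a)), \label{eq:acand}\\
s=t\ \vee\ s'=t' &\iff f(g(s,s'),g(t,t'))=f(g(t,s'),g(s,t')). \label{eq:acor}
\end{align}
Each of the four terms on the right has exactly the two displayed $f$-factors. In (\ref{eq:acand}), the root symbols determine which factors correspond. In (\ref{eq:acor}), $g(s,s')$ must equal $g(t,s')$ or $g(s,t')$. Cancellation gives the implications from right to left, and the converse implications are immediate.

Therefore Lemma~\ref{lem:bool} holds in this setting. The terms $c_j$ are still pairwise distinct, so the reductions in the proof of Thm.~\ref{thm:unif} apply with $t_1=u$ and $t_2=v$.
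\qed
\end{proof}

\begin{theorem}
Associative-commutative matching is $W[2]$-hard with respect to the number of variables, even over three associative-commutative symbols and one constant.
\label{thm:acmatch}
\end{theorem}
\begin{proof}
We reduce from the $W[2]$-complete problem of deciding whether a graph on $\{1,\ldots,N\}$ has a dominating set of size at most $k$ \cite{downey99}, where $k\ge1$. We write $f$ as $+$. Let $e_1=h(a,a)$ and $e_{l+1}=h(a,e_l)$. For each vertex $j$, let $D_j$ consist of $j$ and its neighbors, and put $w_j=a+\sum_{l\notin D_j}e_l$. Consider the equations
\begin{align*}
g(x_i,a)+y_i &\doteq a+\sum_{j=1}^N g(w_j,a)\qquad(1\le i\le k),\\
x_1+\cdots+x_k+z &\doteq (k+1)\,a+(k-1)\sum_{l=1}^N e_l,
\end{align*}
where coefficients denote repetition and empty sums are omitted.

The $i$-th equation of the first line forces $g(x_i,a)$ to be one of the summands $g(w_j,a)$, so $x_i=w_{j_i}$ for some vertex $j_i$. Any vertex can be chosen, since $y_i$ takes the nonempty remainder.

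Given these choices, the sum of the $x_i$ has exactly $k$ summands $a$, so one $a$ is left for $z$. Hence the last equation can be solved for $z$ iff each $e_l$ is a summand of at most $k-1$ of the terms $w_{j_i}$. This says that each vertex $l$ belongs to some $D_{j_i}$.

Combining the equations by (\ref{eq:acand}) gives one equation of polynomial size with $2k+1$ variables and a ground right-hand side.
\qed
\end{proof}

\newpage

\section*{Appendix}

\subsection*{A1. Proof of Theorem~\ref{thm:sat}}

We may assume that $N$ is large and that the clauses are distinct and nonempty, so there are $O(N^q)$ clauses. As is usual in reductions of this type \cite{lokshtanov18}, one variable with a large domain will represent a group of Boolean variables. The difficulty is to express the clauses by equations with ground right-hand sides, without introducing further variables.

\paragraph{Groups and blocks.}
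We choose $b$, $r=2^b$ and $d$ in the three cases as follows:
\begin{itemize}
\item[(a)] $b=\lfloor\log(N/\log^2N)\rfloor$ and $d=\lceil N/b\rceil$;
\item[(b)] $b=\lfloor(\log N)/7\rfloor$ and $d=r^2$;
\item[(c)] $b=\lfloor(\log\log N)/7\rfloor$ and $d=r^2$.
\end{itemize}
Let $k$ be the least multiple of $d$ with $kb\ge N$. Then $k$ is as stated in the theorem, and $k=d$ in case (a). After adding dummy Boolean variables, we split the Boolean variables into $k$ \emph{groups} of size $b$. We identify the assignments of a group with $c_1,\ldots,c_r$, and represent the $i$-th group by a term variable $x_i$. We split $x_1,\ldots,x_k$ into \emph{blocks} $X_1,\ldots,X_{k/d}$ of size $d$.

We create one instance for each way of choosing, for every block $X_j$, a multiset $A_j$ of $d$ elements of $\{c_1,\ldots,c_r\}$. There are at most $(d+1)^{rk/d}$ choices. This is $2^{O(N/\log N)}$ in case (a) and $2^{O(k(\log r)/r)}$ in the other cases, so it is always $2^{o(N)}$.

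\paragraph{Block equations.}
Fix such a choice, and list each $A_j$ in some order. In case (a), let $S_j=g(X_j)$ and $T_j=g(A_j)$ for a commutative symbol $g$ of arity $d$, and put $\delta=1$. In the other cases, let
\[
S_j=F_{d,1}(X_j;A_j),\qquad T_j=F_{d,1}(A_j;A_j),
\]
and let $\delta$ be the depth of the leaves of $F_{d,1}$. We call the positions at depth $\delta$ \emph{slots}. Each slot of $T_j$ contains one of $c_1,\ldots,c_r$. Each slot of $S_j$ contains one of these terms or a variable of $X_j$, and every variable of $X_j$ is in some slot.

The \emph{block equations} $S_j\doteq T_j$ have two properties.
\begin{enumerate}
\item If $\theta$ maps $X_j$ to an ordering of $A_j$, then $S_j\theta=T_j$. This follows from commutativity of $g$ or from Lemma~\ref{lem:sym}.
\item If $S_j\theta=T_j$, then $\theta$ maps $X_j$ into $\{c_1,\ldots,c_r\}$, because equal terms have the same subterms at depth $\delta$.
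\end{enumerate}

\paragraph{Clause equations.}
Let $C$ be a clause, and let $i_1,\ldots,i_p$ ($p\le q$) be the groups that it meets. Take the disjunction of all equations $z_l\doteq c_i$ such that the assignment $c_i$ of group $i_l$ satisfies a literal of $C$. It has at most $qr$ members. Lemma~\ref{lem:bool}, applied to a balanced formula, turns it into an equation
\[
u(z_1,\ldots,z_p)\doteq v(z_1,\ldots,z_p)
\]
of tree size $r^{O(1)}$. Put $\bar x=(x_{i_1},\ldots,x_{i_p})$, and let $X_{j_l}$ be the block containing $x_{i_l}$. These blocks need not be distinct.

Let $S[\ell\mapsto w(\ell)]$ denote the result of replacing the content $\ell$ of each slot of $S$ by $w(\ell)$. Define
\[
P_C=S_{j_1}\Bigl[\ell_1\mapsto S_{j_2}\bigl[\ell_2\mapsto\cdots S_{j_p}[\ell_p\mapsto v(\ell_1,\ldots,\ell_p)]\cdots\bigr]\Bigr],
\]
and define the ground term $Q_C$ in the same way with $T_j$ in place of $S_j$. Define $P'_C$ like $P_C$, except that the innermost term is $u(\bar x)$ instead of $v(\bar x)$ whenever $(\ell_1,\ldots,\ell_p)$ is the tuple $\bar x$. This exception occurs at least once, because $x_{i_l}$ is in a slot of $S_{j_l}$. The \emph{clause equation} for $C$ is $P'_C\doteq Q_C$.

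Suppose that $\theta$ satisfies all block equations. The term $P_C\theta$ is given by the displayed expression with $S_j\theta$ in place of $S_j$. A permutation of arguments that turns $S_j\theta$ into $T_j$ takes slots to slots with equal contents. We may therefore replace $S_j\theta$ by $T_j$ in this expression, one level at a time, and we obtain $P_C\theta=Q_C$.

Let $K$ be obtained from $P_C\theta$ by putting a new variable $z$ at the exceptional positions. Then $z$ occurs in $K$ and is its only variable, and
\[
K\{z/v(\bar x)\theta\}=Q_C,\qquad K\{z/u(\bar x)\theta\}=P'_C\theta .
\]
By Thm.~\ref{thm:match} with one variable, $K$ and $Q_C$ have at most one matcher. Hence $P'_C\theta=Q_C$ holds iff $u(\bar x)\theta=v(\bar x)\theta$, that is, iff the assignment encoded by $\theta$ satisfies $C$.

\paragraph{Correctness and size.}
The instance is the combination of all block and clause equations by (\ref{eq:and}). Its variables are $x_1,\ldots,x_k$, and its right-hand side is ground. By property 2 and the preceding paragraph, every matcher encodes a satisfying assignment. Conversely, a satisfying assignment determines a multiset $A_j$ for each block. By property 1 and the preceding paragraph, it gives a matcher of the corresponding instance.

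In case (a), each clause equation has tree size $O(k^q)\,r^{O(1)}=N^{O(1)}$.

In case (b), the slots of each $S_j$ or $T_j$ have at most $d+r$ different contents. A DAG for a clause equation therefore needs only $O((d+r)^q)$ copies of $u$, $v$ and the DAG of $F_{d,1}$. Since $d^3=r^6\le N^{6/7}$, its size is $2^{O(N^{6/7})}$.

In case (c), we have $d^3\le(\log N)^{6/7}$. The depth of $F_{d,1}$ is at most the size of its DAG, so $\delta\le2^{O(d^3)}=N^{o(1)}$. A clause equation thus has tree size $O(2^{q\delta})\,r^{O(1)}=2^{o(N)}$.

The block equations satisfy the same bounds, and each instance can be constructed in time polynomial in $N$ and these bounds. Since there are $2^{o(N)}$ instances, the total time is $2^{o(N)}$.
\qed

\subsection*{A2. Membership Part of the Proof of Theorem~\ref{thm:unif}}

A problem belongs to $W[P]$ if it has a nondeterministic fixed-parameter algorithm that guesses $O(k\log(m+n))$ bits \cite[Chapter~3]{flum06}. We use the certificates that are enumerated by the commutative unification algorithm of \cite{akutsu13}.

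Represent $t_1$ and $t_2$ by one DAG with a single node for each variable. For each variable, guess either that it is unbound or a node to which it is bound. This takes $O(k\log(m+n))$ bits. Reject if the edges of the DAG together with the bindings contain a directed cycle. Otherwise, following the bindings defines a substitution $\theta$ and a DAG of size $O(m+n)$ for $t_1\theta$ and $t_2\theta$. We test these two terms for equality in polynomial time by numbering the nodes as in the proof of Thm.~\ref{thm:match}, with the unbound variables treated as constants. We accept iff they are equal, so acceptance implies unifiability.

Conversely, suppose that $t_1$ and $t_2$ have a unifier $\theta$. By substituting a constant for any remaining variables, we may assume that its values are ground. Fix a total order on ground terms up to equality. Call a ground term \emph{sorted} if the arguments of each commutative symbol in it appear in this order. Equal sorted terms are syntactically identical.

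Choose the values of $\theta$ to be sorted. Unfold $t_1$ and $t_2$ into trees, and order the arguments of each commutative node according to their values under $\theta$. For the resulting terms $t'_1$ and $t'_2$, the instances $t'_1\theta$ and $t'_2\theta$ are sorted and equal. Hence $t'_1$ and $t'_2$ are syntactically unifiable.

Syntactically unifiable terms have a unifier given by an acyclic system of bindings of variables to subterms of these terms \cite{baader01,paterson78}. Every subterm of $t'_1$ or $t'_2$ equals, modulo commutativity, the term of some node of the input DAG, and it contains the same variables as that term. Binding the variables to these nodes therefore gives an acyclic guess that is accepted.
\qed

\end{document}
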